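# A Short Regret Analysis of the Adaptively Phased UCB Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof that the AP-UCB algorithm for linear contextual bandits has regret $O(\sqrt{dT(\log K+\log T)(M_1+M_2)})$ with high probability. Here $d$ is the dimension, $T$ the horizon, $K$ the number of arms, and $M_1,M_2$ the numbers of independent and adaptive phases. The original proof treats the two kinds of phase by different methods and imports four lemmas. We observe that both switching rules bound the same trace, so one calculation covers every phase and no elliptical potential argument is needed. The explicit constants printed in the original theorem are not valid for all parameter values. We recover them for all sufficiently large $T$, and show by example that a restriction is necessary.

## 1 Introduction

In a linear contextual bandit, a learner repeatedly picks one of $K$ vectors and receives a noisy linear function of its choice. A phased algorithm keeps its estimate of that function fixed for many rounds at a time. The AP-UCB algorithm of Anonymous (n.d.) uses two kinds of phase. An *independent* phase relies on the data of a single earlier phase and ends when a trace becomes large. An *adaptive* phase relies on all past data and ends when a determinant has grown by a given factor.

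The main theorem of that paper (Theorem 4.1) asserts that, with probability at least $1-2\delta$, the regret satisfies

$$R(T)=O\Big(\sqrt{dT(\log K+\log T)(M_1+M_2)}\Big).\tag{1}$$

In the notation of Sections 2 and 3, it also gives the explicit form

$$R(T)\le\sqrt{16dT\Big\{2M_1AR^2\log\frac{2KT}{\delta}+3M_2ER^2\log E\,\log\frac T\delta\Big\}+16T\lambda}.\tag{2}$$

The original proof quotes two confidence bounds. For an adaptive phase, it then introduces a running Gram matrix, compares it with the frozen one through a determinant-ratio lemma, truncates the confidence widths, and sums them with the elliptical potential lemma. Two further computations control how far the last round of a phase can overshoot the switching threshold.

In this paper we replace the running matrix, the truncation and both matrix lemmas by the inequality $1+\sum_j z_j\le\prod_j(1+z_j)$ for $z_j\ge0$. The overshoot computations also disappear, since a single round costs at most 2. The two confidence bounds are proved from one supermartingale.

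### 1.1 Related works

We know of no proof of the AP-UCB theorem other than the original. From it we keep the expression of a sum of squared widths as a trace, used there for independent phases, and the final Cauchy–Schwarz step. Its treatment of adaptive phases follows the analysis of Rarely Switching OFUL and rests on Lemmas 11 and 12 of Abbasi-Yadkori et al. (2011).

The inequality between trace and determinant that we use instead is classical. Oetomo et al. (2019, Lemma 2) apply it to repair a potential argument for combinatorial bandits. Calandriello et al. (2020) end a batch according to a sum of frozen variances, and compare this rule with a product rule. Cortes et al. (2026, Lemma 3) bound the squared widths over a determinant-doubling epoch in which one feature vector is played throughout.

Our concentration arguments are standard, and are included so that the proof is complete. The fixed-design bound follows Auer (2002) and Chu et al. (2011). The Gaussian integral is the method of mixtures (see de la Peña et al., 2007), as used by Abbasi-Yadkori et al. (2011). Lattimore & Szepesvári (2020, Chapter 20) present both.

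### 1.2 Contributions

- We prove (1) for the unmodified algorithm, with the original confidence radii and failure probability, by one argument for both kinds of phase (Theorem 4.1).
- We obtain (2), with its printed constants, once $T$ exceeds a threshold that does not depend on $d$, $K$ or $\delta$ (Corollary 4.2).
- We show that (2) is false without a restriction on the parameters, for every $\lambda>0$ (Proposition 4.3).

## 2 Problem formulation

In round $t$, arm $i\in\{1,\dots,K\}$ has context $b_i(t)\in\mathbb R^d$. The learner pulls arm $a(t)$, with context $x_t=b_{a(t)}(t)$, and receives reward $r_t$. Let $\mathcal F_t$ be generated by the whole context sequence and the first $t$ rewards. Ties between arms are broken by a fixed rule. The assumptions are as follows.

**A1. Linear reward.** $r_t=x_t^\top\mu+\eta_t$, where $\mu\in\mathbb R^d$ is unknown.

**A2. Bounded norms.** $\|\mu\|_2\le1$, and $\|b_i(t)\|_2\le1$ for all $i,t$.

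**A3. Sub-Gaussian error.** There is $R>0$ with $\mathbb E[e^{\epsilon\eta_t}\mid\mathcal F_{t-1}]\le e^{\epsilon^2R^2/2}$ for all $t$ and all $\epsilon\in\mathbb R$.

**A4. Oblivious adversary.** The contexts are fixed before play begins, and we treat them as deterministic.

The original paper prints A3 without the conditioning, but its proof requires the conditional form (see its Lemma 3.2). Independent $R$-sub-Gaussian errors are a special case.

We write $regret(t)=\max_i b_i(t)^\top\mu-x_t^\top\mu$, which lies in $[0,2]$, and $R(T)=\sum_{t=1}^Tregret(t)$.

## 3 Proposed analysis

Call a policy *phased* if it splits time into consecutive nonempty intervals $(u,v]=\{u+1,\dots,v\}$ and fixes both $v$ and the arms of $(u,v]$ at time $u$, using only $\mathcal F_u$. In the analysis, the phase containing round $T$ is cut off at $T$. Section 3.1 gives confidence bounds for any such policy, Section 3.2 bounds the cost of one phase, and Section 3.3 describes AP-UCB in these terms.

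### 3.1 Parameter estimation

Write $\|b\|_V=\sqrt{b^\top Vb}$. For a possibly empty interval $J$ of rounds, define

$$V_J=\lambda I_d+\sum_{t\in J}x_tx_t^\top,\qquad \hat\mu_J=V_J^{-1}\sum_{t\in J}r_tx_t,\qquad S_J=\frac1R\sum_{t\in J}\eta_tx_t,$$

where $\lambda>0$. For $\delta\in(0,1)$, the confidence radii are

$$\alpha=2R\sqrt{\log(2KT/\delta)}+\sqrt\lambda,\qquad \beta=R\sqrt{3d\log(T/\delta)}+\sqrt\lambda.$$

We use Ville's inequality (Ville, 1939): a nonnegative supermartingale that starts at 1 ever reaches $1/\delta$ with probability at most $\delta$.

**Lemma 3.1.** *Assume A1–A4 and $T\ge1/\sqrt{d\lambda}$. For any phased policy, with probability at least $1-2\delta$, every context $b=b_i(t)$ with $t\le T$ satisfies*

$$|b^\top(\hat\mu_J-\mu)|\le\gamma\|b\|_{V_J^{-1}}\tag{3}$$

*for all pairs $(J,\gamma)$ of the following two kinds:*

*(a) $J$ is a phase or is empty, and $\gamma=\alpha$;*

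*(b) $J=(0,v]$ with $0\le v<T$, and $\gamma=\beta$.*

*Proof.* We have $\hat\mu_J-\mu=V_J^{-1}(RS_J-\lambda\mu)$. Since $V_J\succeq\lambda I_d$, Cauchy–Schwarz gives $|\lambda b^\top V_J^{-1}\mu|\le\sqrt\lambda\|b\|_{V_J^{-1}}$. It therefore suffices to prove

$$|b^\top V_J^{-1}S_J|\le c\,\|b\|_{V_J^{-1}},\qquad\text{where } c=(\gamma-\sqrt\lambda)/R.\tag{4}$$

This is trivial if $b=0$ or $J$ is empty. For $\theta\in\mathbb R^d$, put

$$Z_J(\theta)=\exp\big(\theta^\top S_J-\tfrac12\|\theta\|_{V_J}^2\big).$$

Appending round $t$ to $J$ multiplies $Z_J(\theta)$ by $\exp(\eta_t\theta^\top x_t/R-(\theta^\top x_t)^2/2)$, which has conditional mean at most 1 by A3. Thus $(Z_{(u,v]}(\theta))_{v\ge u}$ is a supermartingale with initial value at most 1. We evaluate it at one point for (a), and integrate it for (b).

(a) Fix $u\in\{0,\dots,T-1\}$, a context $b\ne0$ and a sign. Condition on $\mathcal F_u$, and suppose a phase $J$ starts in round $u+1$. Then $J$ and $V_J$ are determined, and so is $\theta=\pm cV_J^{-1}b/\|b\|_{V_J^{-1}}$, which has $\|\theta\|_{V_J}=c$. If (4) fails with the chosen sign, then $\theta^\top S_J>c^2$, and hence

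$$Z_J(\theta)>e^{c^2/2}=(2KT/\delta)^2.$$

By Markov's inequality this has probability at most $(\delta/(2KT))^2$. There are at most $2KT^2$ choices of $u$, $b$ and the sign, so (a) fails with probability at most $\delta$.

(b) For $J=(0,v]$, completing the square gives

$$W_v:=\Big(\frac{\lambda}{2\pi}\Big)^{d/2}\int_{\mathbb R^d}Z_J(\theta)\,d\theta=\frac{\exp\big(\frac12\|S_J\|^2_{V_J^{-1}}\big)}{\sqrt{\det(V_J/\lambda)}}.$$

By Tonelli's theorem $(W_v)$ is a supermartingale, and $W_0=1$. So with probability at least $1-\delta$, we have $W_v<1/\delta$ for all $v$. For $v<T$, the mean eigenvalue of $V_J/\lambda$ is at most $1+v/(d\lambda)\le1+(T-1)T^2\le T^3$, so $\det(V_J/\lambda)\le T^{3d}$ by AM–GM. On the event above, therefore,

$$\|S_J\|_{V_J^{-1}}^2\le\log\det(V_J/\lambda)+2\log(1/\delta)\le3d\log(T/\delta)=c^2,\tag{5}$$

and (4) follows by Cauchy–Schwarz. □

The identity of the phase whose estimate is in use at round $t$ may depend on that phase's own rewards. This causes no difficulty, because (a) holds for all phases at once.

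### 3.2 Phase-switching condition

Throughout a phase, AP-UCB keeps one pair $(J,\gamma)$ fixed and selects

$$a(t)\in\operatorname*{argmax}_i\Big\{b_i(t)^\top\hat\mu_J+\gamma\|b_i(t)\|_{V_J^{-1}}\Big\}.\tag{6}$$

Let $G$ be the sum of $xx^\top$ over the contexts $x$ selected so far in the phase. Depending on the kind of phase, another round is appended as long as one of the following holds, where $A>0$ and $E>1$:

**(S1)** $\operatorname{tr}\big(V_J^{-1}(\lambda I_d+G)\big)\le Ad$;

**(S2)** $\det(V_J+G)\le E\det V_J$.

The next lemma shows that the two conditions control the same quantity.

**Lemma 3.2.** *Let $P$ be a phase played by rule (6), and suppose (3) holds for all contexts offered in $P$. Let $G$ be the sum of $x_tx_t^\top$ over all rounds of $P$ but the last. Then*

$$\sum_{t\in P}regret(t)^2\le4+4\gamma^2\operatorname{tr}(V_J^{-1}G).$$

*The trace is at most $Ad$ if $G$ satisfies (S1), and at most $E-1$ if $G$ satisfies (S2).*

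*Proof.* By (3) and (6),

$$\max_i b_i(t)^\top\mu\le x_t^\top\hat\mu_J+\gamma\|x_t\|_{V_J^{-1}}\le x_t^\top\mu+2\gamma\|x_t\|_{V_J^{-1}}.$$

Hence $regret(t)^2\le4\gamma^2\operatorname{tr}(V_J^{-1}x_tx_t^\top)$. Sum this over all rounds but the last, and use $regret(t)^2\le4$ for the last.

The bound under (S1) is immediate. Under (S2), let $z_1,\dots,z_d\ge0$ be the eigenvalues of $V_J^{-1/2}GV_J^{-1/2}$. Then

$$1+\operatorname{tr}(V_J^{-1}G)=1+\sum_jz_j\le\prod_j(1+z_j)=\frac{\det(V_J+G)}{\det V_J}\le E.\qquad\square$$

### 3.3 Algorithm

We restate Algorithm 2 of Anonymous (n.d.), which has one more parameter, $C>1$. As in the original, each phase is planned from the upcoming contexts before any of its arms is pulled. The interval $H$ records the latest independent phase.

**AP-UCB.** Start with $u=0$ and $H=\emptyset$, and repeat the following steps.

1. Set $(J,\gamma)=(H,\alpha)$. Starting from $v=u$ and $G=0$, and while (S1) holds, increase $v$ by one, select an arm for round $v$ by (6), and update $G$.
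2. If $\det(\lambda I_d+G)\ge\det(CV_H)$, pull the selected arms and set $H=(u,v]$. This is an *independent* phase.
3. Otherwise discard the selection, redo step 1 with $(J,\gamma)=((0,u],\beta)$ and with (S2) in place of (S1), and pull those arms. This is an *adaptive* phase.
4. Set $u=v$.

In the original notation, $(V_H,\hat\mu_H)$ is $(B_{\bar m-1},\hat\mu_{\bar m-1})$, and $(V_{(0,u]},\hat\mu_{(0,u]})$ is $(B'_{m-1},\tilde\mu_{m-1})$.

No phase is empty, because $G=0$ fails the test in step 2 and satisfies (S2). Neither the selections nor the test use a reward observed after round $u$. Thus AP-UCB is a phased policy.

## 4 Regret analysis

Let $M_1$ and $M_2$ count the independent and adaptive phases that start by round $T$.

**Theorem 4.1. Regret of AP-UCB.** *Assume A1–A4. Let $\lambda,A>0$, $C,E>1$ and $\delta\in(0,1)$, and take $\alpha,\beta$ as in Section 3.1. If $T\ge1/\sqrt{d\lambda}$, then with probability at least $1-2\delta$,*

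$$R(T)\le2\sqrt{T\Big\{M_1\big(1+Ad\alpha^2\big)+M_2\big(1+(E-1)\beta^2\big)\Big\}}.\tag{7}$$

*For smaller $T$, we always have $R(T)\le2/\sqrt{d\lambda}$. Consequently, for every $T\ge2$, the bound (1) holds with probability at least $1-2\delta$, with a constant depending only on $R,\lambda,A,E,\delta$.*

*Proof.* Let $T\ge1/\sqrt{d\lambda}$ and work on the event of Lemma 3.1, which covers every pair $(J,\gamma)$ used by the algorithm. The last round of each phase was appended because the preceding rounds satisfied (S1) or (S2), according to the kind of phase. This is also true of the phase cut off at $T$.

By Lemma 3.2, an independent phase therefore contributes at most $4(1+Ad\alpha^2)$ to $\sum_t regret(t)^2$, and an adaptive phase at most $4(1+(E-1)\beta^2)$. Now (7) follows from $R(T)^2\le T\sum_t regret(t)^2$.

For smaller $T$, use $R(T)\le2T$. Finally, (1) follows because $d\alpha^2$ and $\beta^2$ are both $O(d(\log K+\log T))$. □

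This completes the proof of the regret bound. The rest of the section compares explicit constants.

The condition $T\ge1/\sqrt{d\lambda}$ is automatic when $\lambda\ge1/d$. It is used only for the second inequality in (5). The original proof tacitly needs that inequality too, in order to obtain the radius $\beta$ from Theorem 2 of Abbasi-Yadkori et al. (2011).

The last bound actually derived in the original appendix, where $\beta\ge1$ is assumed, is

$$R(T)\le\sqrt{T\big\{4M_1\alpha^2(Ad+1/\lambda)+8M_2\beta^2E\log(E+E/\lambda)\big\}}.$$

Inequality (7) implies it term by term. Indeed, $1\le\alpha^2/\lambda$ and $E-1\le E\log E$, while $\beta^2\ge\max\{1,\lambda\}$ gives $2\beta^2\log(1+1/\lambda)\ge2\log2>1$. The printed form (2) is obtained as follows.

**Corollary 4.2.** *In the setting of Theorem 4.1, suppose $T\ge1/\sqrt{d\lambda}$ and*

$$R^2\log(T/\delta)\ge\max\{4\lambda,\ 1/A,\ 1/(E-1)\}.\tag{8}$$

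*Then (2) holds with probability at least $1-2\delta$.*

*Proof.* Put $\ell_1=R^2\log(2KT/\delta)$ and $\ell_2=R^2\log(T/\delta)\le\ell_1$. By (8), we have $\alpha^2\le(2+\frac12)^2\ell_1\le7\ell_1$ and $\beta^2\le(\sqrt3+\frac12)^2d\ell_2\le5d\ell_2$. Also $1\le Ad\ell_1$ and $1\le(E-1)d\ell_2$. Substituting in (7) gives

$$R(T)^2\le dT\{32M_1A\ell_1+24M_2(E-1)\ell_2\},$$

which implies (2) because $E-1\le E\log E$. □

Condition (8) cannot be dropped. In fact, its right side is optimal up to a factor depending only on $A,C,E$.

**Proposition 4.3.** *Given $A>0$ and $C,E>1$, there is $\kappa>0$ with the following property. For every $\lambda>0$ there is a noiseless instance, with $K=2$, $d=129$ and $T=128\lceil\lambda\rceil$, on which AP-UCB violates (2) with certainty whenever $0<\delta<1/2$ and $0<R^2\log(T/\delta)\le\kappa\lceil\lambda\rceil$.*

The instance is constructed in the Appendix.

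## 5 Concluding remarks

The determinant rule of AP-UCB implies a trace bound of the same form as the one its independent phases enforce directly. Each phase therefore adds $O(d\log(KT))$ to the sum of squared regrets, and the theorem follows by adding over phases. The proof uses nothing about the test in step 2 except that it is decided before the phase is played and rejects empty phases. Theorem 4.1 thus holds for any other test with these two properties.

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. In *Advances in Neural Information Processing Systems*, pp. 2312–2320, 2011.

Anonymous. Adaptively phased algorithm for linear contextual bandits. Manuscript under double-blind review, n.d.

P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *Journal of Machine Learning Research*, 3:397–422, 2002.

D. Calandriello, L. Carratino, A. Lazaric, M. Valko, and L. Rosasco. Near-linear time Gaussian process optimization with adaptive batching and resparsification. arXiv:2002.09954, 2020.

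W. Chu, L. Li, L. Reyzin, and R. E. Schapire. Contextual bandits with linear payoff functions. In *International Conference on Artificial Intelligence and Statistics*, pp. 208–214, 2011.

C. Cortes, Y. Mansour, and M. Mohri. Beyond binary: Continuous state optimization with graph-structured objectives. arXiv:2608.09366, 2026.

V. H. de la Peña, M. J. Klass, and T. L. Lai. Pseudo-maximization and self-normalized processes. *Probability Surveys*, 4:172–192, 2007.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

B. Oetomo, M. Perera, R. Borovica-Gajic, and B. I. P. Rubinstein. A note on bounding regret of the C²UCB contextual combinatorial bandit. arXiv:1902.07500, 2019.

J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

## A Appendix

### A.1 Proof of Proposition 4.3

Let $n=\lceil\lambda\rceil$, $d=129$ and $T=128n$, and let $e_1,\dots,e_d$ be the standard basis. Set

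$$\mu=e_d,\qquad b_1(t)=e_d/2,\qquad b_2(t)=e_{\lceil t/n\rceil}\qquad(1\le t\le T),$$

and repeat the contexts periodically after round $T$. All errors are zero, so A3 holds for every $R>0$.

We show by induction that arm 2 is pulled in every round $t\le T$. If this is so before round $t$, then all earlier rewards are zero, and the estimate in use is $\hat\mu_J=0$. The matrix $V_J$ is diagonal. Its last diagonal entry is $\lambda$, and its entry at position $\lceil t/n\rceil$ is at most $\lambda+n-1<2\lambda$. In (6), arm 1 therefore scores $\gamma/(2\sqrt\lambda)$, while arm 2 scores more than $\gamma/\sqrt{2\lambda}$ and is pulled again. Hence $R(T)=T/2$, that is,

$$R(T)^2=32nT.$$

Next we bound the number of phases. If $\lambda\le1$, there are at most $T=128$. If $\lambda>1$, then $n<2\lambda$, so $\lambda^d\le\det V_J\le(3\lambda)^d$ for all $J\subseteq(0,T]$. Leave aside the final phase. Each independent phase multiplies $\det V_H$ by at least $C^d$. Each adaptive phase multiplies the nondecreasing quantity $\det V_{(0,u]}$ by more than $E$. For every $\lambda$, it follows that

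$$M_1+M_2\le N:=128+\log_C3+d\log_E3.$$

Take $\kappa=1/\{2dN(4A+3E\log E)\}$. Since $\log(2KT/\delta)=\log(4T/\delta)\le2\log(T/\delta)$, the square of the right side of (2) is at most

$$16dTN(4A+3E\log E)\,\kappa n+16Tn=24nT<R(T)^2.\qquad\square$$
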